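# The Effective Number of Gaussian $(s_0,p)$-Norm Tests: A Sharp Worst-Case Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data-adaptive test of Zhou, Zhang, Zhou and Liu takes the smallest $P$-value of the $(s_0,p)$-norms over a set $\mathcal P$ of exponents. Their theory keeps $\#\mathcal P$ fixed, since the minimum might otherwise collapse to zero. We determine the worst-case rate of this collapse for centered Gaussian vectors. In every dimension and under every covariance matrix, the whole scale $p\in[1,\infty]$ costs at most as much as $O(\sqrt{\log s_0}\,\log\log s_0)$ tests at a fixed overall level. This order is attained by independent coordinates with unequal variances when $s_0$ equals the dimension. For unit variances it is sharp up to a factor $\sqrt{\log\log s_0}$. We also study the low cost bootstrap for this test when $\#\mathcal P$ grows at most like a power of $\log s_0$. With $(\log s_0)^{1/2+o(1)}$ replicates it retains the power of the best individual test, up to the multiplicity above. With $o(\sqrt{\log s_0\,\log\log s_0})$ replicates, there are choices of $\mathcal P$ and standard normal data for which it is powerless against every mean vector.

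**Keywords:** data-adaptive tests, minimum $P$-value, multiplier bootstrap, Gaussian correlation inequality.

## 1. Introduction

Different norms of a high dimensional statistic detect different alternatives, so it is natural to compute several and report the smallest $P$-value. Adding norms widens the set of detectable alternatives, but it also lowers the threshold that the minimum must cross. The size of this penalty depends on a covariance matrix about which little is usually known. This paper finds the order of the largest penalty that any covariance matrix can impose on the norms used by Zhou, Zhang, Zhou and Liu [17].

### 1.1. General setup

For $x\in\mathbb R^q$, let $x_{[1]}\ge\dots\ge x_{[q]}$ be the ordered absolute values of its entries. For $1\le s_0\le q$, set
$$
\|x\|_{(s_0,p)}=\Big(\sum_{j\le s_0}x_{[j]}^p\Big)^{1/p}\quad(1\le p<\infty),\qquad \|x\|_{(s_0,\infty)}=x_{[1]}.
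$$
Let $G\sim N(0,\Sigma)$ with $\Sigma\neq0$. The distribution function $F_p$ of $\|G\|_{(s_0,p)}$ is continuous, and it is strictly increasing on $[0,\infty)$. For $\mathcal P\subset[1,\infty]$, define
$$
P_p=1-F_p\big(\|G\|_{(s_0,p)}\big),\qquad P_{\mathcal P}=\inf_{p\in\mathcal P}P_p .
$$
Each $P_p$ is uniform on $[0,1]$, and $p\mapsto P_p$ is continuous on $[1,\infty]$. We call $\mathbb P(P_{\mathcal P}\le\epsilon)/\epsilon$ the *effective number of tests* at level $\epsilon$. Bonferroni's inequality bounds it by $\#\mathcal P$.

### 1.2. Special cases and applications

- Given the data, the one-sample and two-sample multiplier bootstrap vectors of [17] are exactly centered Gaussian, for any $U$-statistic kernels. The effective number of tests therefore governs the calibration of their combined test.
- The choice $s_0=q$ gives the $L_p$-norms. It includes the sum-of-powers statistics of [9, 16] with even powers.

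### 1.3. Background and existing work

In [17, Section 3.3], $\mathcal P$ is a fixed finite set, and the power bound involves the Bonferroni factor $\#\mathcal P$. The authors explain that for growing $\mathcal P$ they cannot exclude that the minimum $P$-value accumulates at zero. Their simulations show little change as exponents are added.

Growing sets are of real interest. For independent coordinates, Kock and Preinerstorfer [7] show that a combination of a growing number of norms dominates every fixed finite combination in terms of consistency; see also [8]. The joint limit theorems of [5, 16] concern finitely many powers under weak dependence. Ding et al. [3] combine several functions of the top order statistics through a one-layer bootstrap. Shu and Zhu [14] treat a growing number $J$ of related statistics under strong dependence. Their power condition involves $J$ itself, and they use $B\gg J^2\log J$ replicates. We know of no earlier bound on the effective number of $L_p$ tests that improves on Bonferroni's inequality for all covariance matrices.

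The obstacle is concentration. The relative fluctuation of $\|G\|_{(q,2)}$ can be of order $q^{-1/2}$, so two norms that agree to within one percent need not have similar $P$-values. Upcrossing bounds in the style of Davies [2] need control of the joint law of the process and its derivative, which is not available for general $\Sigma$.

### 1.4. Our contributions

- First, we prove that the effective number of tests in $[1,\infty]$ is at most $C\sqrt{L\log L\,\log(1/\epsilon)}$, where $L=\log(8s_0/\epsilon)$. The bound is free of $q$ and $\Sigma$.
- Second, we construct a diagonal covariance matrix that attains this bound for $e^{-\sqrt{\log s_0}}\le\epsilon\le1/4$, unless the probability is already of order one. The identity matrix comes within a factor $\sqrt{\log\log s_0}$. In the worst case, the collapse discussed in [17] thus occurs exactly when both $\#\mathcal P$ and $s_0$ diverge.
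- Finally, we give a finite-sample bound for the low cost bootstrap of [17]. We also show by example that its size guarantee does not extend to growing $\mathcal P$ without a condition on the number of replicates.

Several ingredients have precedents. Royen's inequality [13] has been applied to high dimensional testing in [6], and the positive dependence of even convex functions that it implies is used in [12]. The use of Ehrhard's inequality [4] for lower tails follows Paouris and Valettas [10]. Lemma A.5 is a variant of the partition that underlies the short cooling schedules of Štefankovič, Vempala and Vigoda [15]. We apply it to the size of the fluctuations of a partition function, in place of the partition function itself.

### 1.5. Notation

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\Phi$ for the standard normal distribution function, $\bar\Phi=1-\Phi$, and $\ell=\log s_0$. The symbols $\mathbb P^*$ and $\mathbb E^*$ are conditional on the data.

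### 1.6. Paper organization

Section 2 recalls the procedure, Section 3 states the results, and Section 4 discusses what remains open. Appendix A lists the lemmas, Appendix B proves the main results, and Appendix C proves the lemmas.

## 2. Methodology

The procedure below is that of [17]. We describe its one-sample version.

### 2.1. Individual tests

For $s\le q$, let $\hat u_s$ be a $U$-statistic of order $m$ based on $X_1,\dots,X_n$. Let $Q_{i,s}$ be the average of its kernel over the $m$-subsets containing $i$, and put $\hat v_s=m^2n^{-1}\sum_i(Q_{i,s}-\hat u_s)^2$. The statistic for a null value $u_0$ and its $b$th replicate have entries
$$
W_s=\frac{\sqrt n\,(\hat u_s-u_{0,s})}{\sqrt{\hat v_s}},\qquad
W^b_s=\frac{m}{\sqrt{n\hat v_s}}\sum_{i=1}^n(Q_{i,s}-\hat u_s)\,\varepsilon_i^b ,
$$
where the $\varepsilon_i^b$ are independent standard normal variables and $b\le B$. An unnormalized version omits the division by $\sqrt{\hat v_s}$. We write $W_{(s_0,p)}$ and $W^b_{(s_0,p)}$ for the norms of these vectors.

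### 2.2. The combined test and the low cost bootstrap

For finite $\mathcal P$, set
$$
W_{\rm ad}=\min_{p\in\mathcal P}\frac{\#\{b:W^b_{(s_0,p)}>W_{(s_0,p)}\}}{B+1},\qquad
W^b_{\rm ad'}=\min_{p\in\mathcal P}\frac{\#\{b'\ne b:W^{b'}_{(s_0,p)}>W^b_{(s_0,p)}\}}{B}.
$$
The combined test rejects at level $\alpha$ when
$$
\hat P_{\rm ad}=\frac{1+\#\{b:W^b_{\rm ad'}\le W_{\rm ad}\}}{B+1}\le\alpha .
$$

## 3. Theoretical properties

### 3.1. Assumptions

The upper bounds use only the following condition.

- **(G)** The vector under study is centered Gaussian with a nonzero, possibly singular, covariance matrix.

Given the data, $W^b$ satisfies (G) whenever all $\hat v_s$ are positive. So do its unnormalized and two-sample versions.

### 3.2. Theoretical properties of the minimum $P$-value

For $0<\epsilon\le1/2$, put
$$
L=\log(8s_0/\epsilon),\qquad \mathfrak m(s_0,\epsilon)=\sqrt{L\,\log L\,\log(1/\epsilon)} .
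$$

**Theorem 3.1.** *Under (G), for all $1\le s_0\le q$ and $0<\epsilon\le1/2$,*
$$
\mathbb P\big(P_{[1,\infty]}\le\epsilon\big)\le C\epsilon\,\mathfrak m(s_0,\epsilon).
$$

We outline the proof here and give the details in Appendix B.1.

**Step (i) (Sketch).** Up to normalization, $\|G\|_{(s_0,p)}^p$ is a Laplace transform in $p$ of even convex functions of $G$. Royen's inequality shows that enlarging the weights in such a mixture cannot much reduce its fluctuations.

**Step (ii) (Sketch).** For large $p$, all the tests are close to the test based on the maximum.

**Step (iii) (Sketch).** For intermediate $p$, the logarithm of the size of the fluctuations is nearly convex in $p$ and varies by $O(L)$. It is nearly affine on each of $O(\sqrt{L\log L})$ intervals, and each interval costs $O(\sqrt{\log(1/\epsilon)})$ tests.

**Step (iv) (Sketch).** For small $p$, the family is essentially two-dimensional. This step removes the dependence on $q$.

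The next theorem shows how far this bound can be improved.

**Theorem 3.2.** *There are absolute constants $c_0,C_0,s_*>0$ with the following property. Let $q=s_0\ge s_*$ and $e^{-\sqrt\ell}\le\epsilon\le1/4$, and let $J$ be a positive integer. Suppose that either*

*(i) $\Sigma$ is the diagonal matrix constructed in Appendix B.2 and $J\le c_0\sqrt{\ell\log\ell\,\log(1/\epsilon)}$, or*

*(ii) $\Sigma=I_q$ and $J\le c_0\sqrt{\ell\,\log(1/\epsilon)}$.*

*Then there is a set $\mathcal P$ of $J$ positive integers such that*
$$
\mathbb P(P_{\mathcal P}\le\epsilon)\ge\frac{J\epsilon}{C_0+J\epsilon}.
$$

In this range of $\epsilon$ we have $L\asymp\ell$. The two theorems then give
$$
\sup_{q,\Sigma}\ \mathbb P\big(P_{[1,\infty]}\le\epsilon\big)\asymp\min\{1,\ \epsilon\,\mathfrak m(s_0,\epsilon)\}.
$$

They also identify the best covariance-free replacement for Bonferroni's threshold. For $1\le J\le\infty$, let $t_\alpha(s_0,J)$ be the supremum of those $\epsilon$ for which $\mathbb P(P_{\mathcal P}\le\epsilon)\le\alpha$ for all $q\ge s_0$, all $\Sigma\ne0$ and all $\mathcal P$ with $\#\mathcal P\le J$. Define $t^{\rm cor}_\alpha(s_0,J)$ in the same way, with $\Sigma$ restricted to correlation matrices.

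**Corollary 3.3.** *Fix $\alpha\in(0,1)$ and let $s_0\ge16$. With constants depending only on $\alpha$,*
$$
t_\alpha(s_0,J)\asymp\frac1{\min\{J,\sqrt\ell\log\ell\}},\qquad
t_\alpha(s_0,J)\le t^{\rm cor}_\alpha(s_0,J)\lesssim\frac1{\min\{J,\sqrt{\ell\log\ell}\}}.
$$

### 3.3. Theoretical properties of the low cost bootstrap

Let $\pi=\min_{p\in\mathcal P}\mathbb P^*(W^1_{(s_0,p)}>W_{(s_0,p)})$. This is the $P$-value of the best individual test with unlimited resampling.

**Theorem 3.4.** *Fix any data for which $W^b$ satisfies (G). Let $J=\#\mathcal P<\infty$ and $B\ge2$, and suppose that $\epsilon=8\pi+24\log(JB)/B$ is at most $1/2$. Then*
$$
\mathbb E^*\hat P_{\rm ad}\le C\epsilon\min\{J,\mathfrak m(s_0,\epsilon)\}.
$$
*In particular, let $s_0\to\infty$, $J\le\ell^{O(1)}$ and $B/(\sqrt\ell\log^2\ell)\to\infty$. If $\pi\sqrt\ell\log\ell\to0$ in probability, then the combined test at any fixed level rejects with probability tending to one.*

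The exponent $1/2$ in this requirement on $B$ cannot be lowered.

**Theorem 3.5.** *Consider the normalized test of a zero mean, with $m=1$ and $X_1,\dots,X_n$ independent $N(\mu,I_q)$. Let $s_0=q\to\infty$ and $n\ge q^3$. Suppose that $B=o(J)$ and $J=o(\sqrt{\ell\log\ell})$. Then there are sets $\mathcal P$ of $J$ positive integers for which $\hat P_{\rm ad}\to1$ in probability, uniformly in $\mu\in\mathbb R^q$.*

**Remark 3.6.** This example satisfies the moment assumptions of [17]. It also satisfies their scaling assumption (A)$''$ when $n$ grows fast enough. Yet its size tends to zero even when $B\to\infty$. The size theorem in [17, Section 3.3] therefore fails for $\#\mathcal P\to\infty$, however slow the growth, unless a condition on $B$ is added.

## 4. Summary and discussion

For a centered Gaussian vector, the worst-case price of searching over the exponent is set by $\min\{\#\mathcal P,\sqrt{\log s_0}\log\log s_0\}$. The ambient dimension plays no role. This slow growth is consistent with the simulations in [17]. Our constants are not optimized, and Theorem 3.5 is no objection to the choice $\#\mathcal P=6$, $B=300$ made there.

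For correlation matrices, a factor $\sqrt{\log\log s_0}$ separates our two bounds, and we have not closed this gap. We also do not treat a search over $s_0$. Finally, our results concern Gaussian and bootstrap laws. The Gaussian approximation of the sampling law of $W$ is a separate question, which we do not address.

## Appendix A. Useful lemmas

Let $G$ satisfy (G). Let $\mathcal C$ be the cone of random variables $f(G)$ with $f:\mathbb R^q\to\mathbb R$ even and convex. Write $g\preceq f$ if both $f+g$ and $f-g$ lie in $\mathcal C$. The median of $f$ is $\inf\{x:\mathbb P(f\le x)\ge1/2\}$. For $0<\eta<1$, the *spread* of a random variable $g$ is
$$
S_\eta(g)=\min\{w\ge0:\ \mathbb P(|g-a|>w)\le\eta\ \text{ for some } a\in\mathbb R\}.
$$
It is nonincreasing in $\eta$ and satisfies $S_{\eta+\eta'}(g+g')\le S_\eta(g)+S_{\eta'}(g')$.

The first lemma collects three published results.

**Lemma A.1.** *Let $K,K'$ be closed convex sets that are symmetric about the origin.*

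*(a) (Royen [13]) $\mathbb P(G\in K\cap K')\ge\mathbb P(G\in K)\,\mathbb P(G\in K')$.*

*(b) (Ehrhard [4]) For convex $f$, the function $x\mapsto\Phi^{-1}(\mathbb P(f(G)\le x))$ is concave where the probability is positive.*

*(c) (Anderson [1]) For every vector $v$, the function $x\mapsto\mathbb P(G+xv\in K)$ is even and nonincreasing in $|x|$. This also holds if $G=0$.*

**Lemma A.2.** *Let $f\in\mathcal C$ have median $m_f$. Let $\mathbb P(f>m_f+w)\le\eta\le1/10$ and $u^2\ge2\log(1/\eta)$. Then:*

*(a) $\mathbb P(f<m_f-rw)\le\eta e^{-(r^2-1)/2}$ for all $r\ge1$.*

*(b) $\mathbb P(f>m_f+w-w/u^2)\le e^2\eta$.*

*Consequently, $\mathbb P(f>b)\le\eta$ implies*
$$
\mathbb P\big(f>b-S_{2\eta}(f)/u^2\big)\le e^2\eta. \tag{A.1}
$$

**Lemma A.3 (comparison of fluctuations).** *Let $f\in\mathcal C$ and $\eta\le1/20$.*

*(a) If $g\preceq f$, then $S_{5\eta}(g)\le6S_\eta(f)$.*

*(b) If $g_n\preceq f$ for all $n\ge1$, there are constants $m_n$ such that, with probability at least $1-6\eta$, we have $|g_n-m_n|\le6nS_\eta(f)$ for all $n\ge1$.*

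**Lemma A.4.** *Let $w,\delta>0$, and let $E$ be an event with $\mathbb P(E^c)\le\eta\le1/3$. Let $\xi$ be a random $C^2$ function on $[-1,1]$ with $|\xi'|,|\xi''|\le w$ on $E$. Let $b$ be any deterministic function such that $\mathbb P(\xi(\theta)>b(\theta)-\delta)\le\eta$ for every $\theta$. Then, outside an event of probability at most $C\eta(1+\sqrt{w/\delta})$, we have $\xi(\theta)<b(\theta)$ for all $\theta$.*

**Lemma A.5.** *Let $0<\lambda_0<\lambda_1$ and $D=\lceil\log_2(\lambda_1/\lambda_0)\rceil$. Let $\Lambda$ be convex on $I=[\lambda_0/4,5\lambda_1]$, with oscillation at most $A$. Then $[\lambda_0,\lambda_1]$ is covered by at most $C(D+\sqrt{AD})$ intervals $[\lambda^*-h,\lambda^*+h]$ with the following property: the doubled interval $[\lambda^*-2h,\lambda^*+2h]$ lies in $I$, and on it $\Lambda$ is within $1$ of an affine function.*

**Lemma A.6.** *Suppose that $\mathbb P(G_{[1]}>1)=\eta\le1/10$ and that $G_{[1]}$ has median $1-\rho$. If $k\le q$, $L\ge\log(k/\eta)$ and $\rho L\le1/64$, then*
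$$
\mathbb P\big(G_{[k]}\le1-32\rho L\big)\le11\eta .
$$

**Lemma A.7.** *Let $v\ge1$ and $\eta=\bar\Phi(v)$. Let $\zeta_1,\dots,\zeta_J$ be jointly Gaussian standard variables with correlations $0\le r_{ij}\le(1+(i-j)^2/v^2)^{-1}$. Then $\mathbb P(\max_i\zeta_i>v)\ge J\eta/(C+J\eta)$.*

## Appendix B. Proof of main results

### B.1. Proof of Theorem 3.1

By enlarging $C$, we may assume that $\epsilon$ is below a small absolute constant. Then $L$ is large, and every fixed multiple of $\epsilon$ appearing below is less than $1/20$. Put $k=s_0$, $M=G_{[1]}$ and $u=\sqrt{2\log(1/\epsilon)}$, so that $u^2\le2L$.

Rescale $G$ so that $\mathbb P(M>1)=11\epsilon$, and let $1-\rho$ be the median of $M$. Then $0<\rho<1$. We say that an exponent $p$ *rejects* if $P_p\le\epsilon$. This means that $\|G\|_{(k,p)}$ is at least its upper $\epsilon$-quantile. The exponent $p=1$ rejects with probability $\epsilon$.

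For the other exponents, write $p=1+\lambda$. We split the range of $\lambda$ at
$$
\lambda_0=\frac1{\rho L^4},\qquad\lambda_1=\frac{2L^2}{\rho}.
$$

**Step (i): representation and scale.** For $y\ge0$, let
$$
T_y=\sum_{j\le k}(G_{[j]}-y)_+=\max_{\#H=k}\sum_{j\in H}(|G_j|-y)_+\in\mathcal C .
$$
For $0<\lambda<\infty$, direct integration gives
$$
Z(\lambda):=\frac{\|G\|_{(k,p)}^p}{\lambda p}=\int_0^\infty y^{\lambda-1}T_y\,dy .
$$
We repeatedly use the following rule: if $|\phi|\le\psi$ and the integrals are finite, then $\int\phi(y)T_y\,dy\preceq\int\psi(y)T_y\,dy$.

Let $U=\int_{1-\rho}^\infty y^{\lambda-1}T_y\,dy$, so that $U\preceq Z(\lambda)$. Put $r=\min\{\rho,1/(2p)\}$. With probability $1/2$ we have $U=0$. On the event $\{M>1\}$, which has probability $11\epsilon$,
$$
U\ge\int_{1-r}^1y^{p}(1-y)\,dy\ge r^2/4 .
$$
Hence $S_{10\epsilon}(U)\ge r^2/8$. Lemma A.3(a) gives the first of the bounds
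$$
S_{2\epsilon}(Z(\lambda))\ge\frac{\min\{\rho,1/p\}^2}{192},\qquad S_{11\epsilon}(Z(\lambda))\le\frac{k}{\lambda p}. \tag{B.1}
$$
The second holds because $0\le Z(\lambda)\le k/(\lambda p)$ on $\{M\le1\}$.

**Step (ii): $\lambda_1\le\lambda\le\infty$.** We have $M\le\|G\|_{(k,p)}\le k^{1/p}M$. So the upper $\epsilon$-quantile of the norm exceeds $1$, and rejection implies
$$
M>k^{-1/p}\ge1-L/\lambda_1\ge1-\rho/u^2 .
$$
By Lemma A.2(b), this single event has probability at most $11e^2\epsilon$.

**Step (iii): $\lambda_0\le\lambda\le\lambda_1$.** On $I=[\lambda_0/4,5\lambda_1]$, define
$$
S(\lambda)=\min\{S_{2\epsilon}(Z(\lambda)),\ k/(\lambda p)\}.
$$
Then $S_{11\epsilon}(Z(\lambda))\le S(\lambda)\le S_{2\epsilon}(Z(\lambda))$. On $I$ we have $p\le11L^2/\rho$, so (B.1) gives
$$
c\rho^2L^{-4}\le S(\lambda)\le16k\rho^2L^8 .
$$
Let $\Lambda$ be the greatest convex minorant of $\log S$ on $I$. Its oscillation is at most $CL$. We claim that
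$$
S_{110\epsilon}(Z(\lambda))\le6e^{\Lambda(\lambda)},\qquad e^{\Lambda(\lambda)}\le S_{2\epsilon}(Z(\lambda)). \tag{B.2}
$$
The second inequality is immediate. For the first, write $\lambda=a\lambda'+(1-a)\lambda''$ with $a\in[0,1]$ and $\lambda',\lambda''\in I$. The inequality of arithmetic and geometric means, applied to the weights, gives
$$
\frac{Z(\lambda)}{S(\lambda')^aS(\lambda'')^{1-a}}\preceq a\frac{Z(\lambda')}{S(\lambda')}+(1-a)\frac{Z(\lambda'')}{S(\lambda'')}.
$$
The right side has spread at most $1$ at level $22\epsilon$. By Lemma A.3(a), $S_{110\epsilon}(Z(\lambda))\le6S(\lambda')^aS(\lambda'')^{1-a}$. In one dimension the convex minorant is the infimum over two-point combinations, so (B.2) follows.

Since $\lambda_1/\lambda_0=2L^6$, Lemma A.5 covers $[\lambda_0,\lambda_1]$ by at most $C\sqrt{L\log L}$ intervals. Fix one of them, $[\lambda^*-h,\lambda^*+h]$, and let $\Lambda_*$ be the affine function for its double. For $|\theta|\le2$, set
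$$
Y(\theta)=Z(\lambda^*+h\theta)\,e^{-\Lambda_*(\lambda^*+h\theta)}=\int_0^\infty e^{\theta s(y)}\omega(y)T_y\,dy ,
$$
where $s(y)=h(\log y-\Lambda_*')$ and $\omega(y)=y^{\lambda^*-1}e^{-\Lambda_*(\lambda^*)}$.

Expand $Y(\theta)=\sum_{n\ge0}\theta^nY_n$, where $Y_n=\int s^n\omega T_y\,dy/n!$. Since $|2s|^n/n!\le e^{2s}+e^{-2s}$, we have
$$
2^nY_n\preceq f:=Y(2)+Y(-2),\qquad 2^n|Y_n|\le f .
$$
By (B.2), $S_{220\epsilon}(f)\le12e$. Lemma A.3(b) gives constants $m_n$ and an event $E$, with $\mathbb P(E^c)\le C\epsilon$, on which
$$
|Y_n-m_n|\le Cn2^{-n}\qquad\text{for all } n\ge1 .
$$
As $E$ is nonempty, $|m_n|=O(n2^{-n})$. Thus $\xi(\theta)=Y(\theta)-\sum_{n\ge1}m_n\theta^n$ is well defined on $[-1,1]$, and $|\xi'|,|\xi''|\le C$ on $E$.

Let $b(\theta)$ be the upper $\epsilon$-quantile of $\xi(\theta)$. By (B.2), $S_{2\epsilon}(Y(\theta))\ge1/e$. Applying (A.1) to $Y(\theta)\in\mathcal C$ gives
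$$
\mathbb P\big(\xi(\theta)>b(\theta)-1/(eu^2)\big)\le e^2\epsilon .
$$
By Lemma A.4, some exponent in the interval rejects with probability at most $Cu\epsilon$. Summing over the intervals gives $C\epsilon u\sqrt{L\log L}$.

**Step (iv): $0<\lambda\le\lambda_0$.** We distinguish two cases.

- If $\rho L\le1/64$, let $x_0=1-32\rho L$ and $E_0=\{M\le1,\ G_{[k]}>x_0\}$.
- If $\rho L>1/64$, let $x_0=e^{-2L}$ and $E_0=\{M\le1\}$.

In both cases $\mathbb P(E_0^c)\le132\epsilon$, by Lemma A.6 in the first. Moreover $\Delta:=\log(1/x_0)\le128\rho L^2$, so $\lambda\Delta\le128/L^2$.

Now set $Y(\lambda)=\lambda x_0^{-\lambda}Z(\lambda)$ and $\sigma_\lambda=S_{2\epsilon}(Y(\lambda))>0$. For $y<x_0$, use the identity $T_y=T_0-ky+\sum_{j\le k}(y-G_{[j]})_+$. On $E_0$ we obtain
$$
Y(\lambda)=T_0+\lambda V_\lambda-\frac{\lambda kx_0}{p}+R_\lambda,\qquad V_\lambda=\int_{x_0}^1(y/x_0)^\lambda T_y\,\frac{dy}y, \tag{B.3}
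$$
where $0\le R_\lambda\le\lambda kx_0\mathbf 1\{G_{[k]}<x_0\}$.

In the first case, $R_\lambda=0$ on $E_0$. In the second case, $p\le2$ and (B.1) gives $\sigma_\lambda\ge c\lambda/L^2$, while $kx_0\le e^{-L}$. So in both cases $R_\lambda\le\sigma_\lambda/(8u^2)$ on $E_0$. It follows that $S_{134\epsilon}(T_0+\lambda V_\lambda)\le2\sigma_\lambda$.

Both $T_0$ and $\lambda V_0$ are $\preceq T_0+\lambda V_\lambda$. Put $w_1=S_{670\epsilon}(T_0)$ and $w_2=S_{670\epsilon}(V_0)$. Lemma A.3(a) yields
$$
w_1\le12\sigma_\lambda,\qquad\lambda w_2\le12\sigma_\lambda. \tag{B.4}
$$

Next, expand
$$
V_\lambda=V_0+\sum_{n\ge1}\frac{(\lambda\Delta)^n}{n!}V^{(n)},\qquad V^{(n)}=\int_{x_0}^1\Big(\frac{\log(y/x_0)}\Delta\Big)^nT_y\,\frac{dy}y\preceq V_0 .
$$
Apply Lemma A.3(b) to the $V^{(n)}$. Outside one event of probability at most $C\epsilon$, the variable $\lambda(V_\lambda-V_0)$ differs from a deterministic function of $\lambda$ by at most
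$$
6\lambda w_2\,\lambda\Delta e^{\lambda\Delta}\le C\sigma_\lambda/L^2\le\sigma_\lambda/(8u^2).
$$

By the definition of the spread, outside an event of probability at most $C\epsilon$ we can also write $T_0=a_1+w_1\xi_1$ and $V_0=a_2+w_2\xi_2$. Here $a_1,a_2$ are constants and $|\xi_1|,|\xi_2|\le1$.

Combining these facts with (B.3) and (B.4), we find an event $E$ with $\mathbb P(E^c)\le C\epsilon$ on which, for all $0<\lambda\le\lambda_0$,
$$
\Big|\frac{Y(\lambda)}{\sigma_\lambda}-d_\lambda-\gamma_\lambda\big((1-\tau_\lambda)\xi_1+\tau_\lambda\xi_2\big)\Big|\le\frac1{4u^2}.
$$
The numbers $d_\lambda\in\mathbb R$, $\gamma_\lambda\in[0,24]$ and $\tau_\lambda\in[0,1]$ are deterministic. Round each $\tau_\lambda$ to a grid of mesh at most $1/(200u^2)$. The error in the last display then stays strictly below $1/(2u^2)$.

Let $b_\lambda$ be the upper $\epsilon$-quantile of $Y(\lambda)$. With the rounded $\tau_\lambda$, define
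$$
A_\lambda=E\cap\Big\{d_\lambda+\gamma_\lambda\big((1-\tau_\lambda)\xi_1+\tau_\lambda\xi_2\big)>\frac{b_\lambda}{\sigma_\lambda}-\frac1{2u^2}\Big\}.
$$
Then
$$
E\cap\{Y(\lambda)\ge b_\lambda\}\subset A_\lambda\subset\{Y(\lambda)>b_\lambda-\sigma_\lambda/u^2\},
$$
so $\mathbb P(A_\lambda)\le e^2\epsilon$ by (A.1).

The events $A_\lambda$ that share a grid point are nested superlevel sets of one random variable on $E$. Their union therefore also has probability at most $e^2\epsilon$. There are at most $Cu^2$ grid points, so this step contributes $Cu^2\epsilon\le C\epsilon u\sqrt L$.

Adding the contributions of the three ranges proves the theorem. ∎

### B.2. Proof of Theorem 3.2

We take $G_j=a_jg_j$ with independent standard normal $g_j$, and assume that $q$ is large. Write $A(\tau)=\sum_ja_j^\tau$ and $\nu(\tau)=\mathbb E|g_1|^\tau$.

**Step (i): the variances.** In case (ii), let $a_j=1$ and $\kappa=0$.

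In case (i), let $\kappa=\ell/(10\log\ell)$. Let $Q$ be the quantile function of $e^{-\Gamma}$, where $\Gamma$ has the Gamma$(\kappa,1)$ law, and set $a_j=Q((j-\frac12)/q)$. For $\tau>0$, the function $Q^\tau$ is monotone, takes values in $[0,1]$, and has integral $(1+\tau)^{-\kappa}$. Hence $|A(\tau)-q(1+\tau)^{-\kappa}|\le1$.

In both cases, for $0<\tau\le\ell/2$,
$$
A(\tau)=q(1+\tau)^{-\kappa}\big(1+O(q^{-0.9})\big),\qquad q^{0.9}/2\le A(\tau)\le q. \tag{B.5}
$$

**Step (ii): normal approximation.** All our exponents will be integers in $[\ell^{0.8},\ell/100]$, so $J\le\ell$. Let $\tilde\zeta_i$ be the standardized version of $\sum_j|G_j|^{p_i}$. Let $(\zeta_i)$ be centered Gaussian with the same covariance matrix as $(\tilde\zeta_i)$.

Stirling's formula gives $\nu(\tau)\sim\sqrt2(\tau/e)^{\tau/2}$. Thus $\nu(p)^2/\nu(2p)=O(2^{-p})$ and $\nu(3p)/\nu(2p)^{3/2}=O(2^p)$. By (B.5), the Lyapunov ratio of each $\tilde\zeta_i$ is at most
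$$
C\,2^{p_i}A(3p_i)/A(2p_i)^{3/2}\le q^{-1/3}.
$$
Apply Lindeberg's replacement argument to a product of $J$ smooth step functions of width $\delta$. The smoothing error is at most $CJ\delta$, and the replacement error is at most $CJ^3\delta^{-3}q^{-1/3}$. Taking $\delta=q^{-1/12}$ gives
$$
\sup_x\big|\mathbb P(\max_i\tilde\zeta_i>x)-\mathbb P(\max_i\zeta_i>x)\big|\le q^{-1/15}. \tag{B.6}
$$
The same bound holds for each single index $i$.

Put $v=\bar\Phi^{-1}(\epsilon/2)$. Then $v\asymp\sqrt{\log(1/\epsilon)}$ and $1\le v\le C\ell^{1/4}$. Since $\mathbb P(\tilde\zeta_i>v)\le\epsilon/2+q^{-1/15}\le\epsilon$, the event $\tilde\zeta_i>v$ implies $P_{p_i}\le\epsilon$.

**Step (iii): the exponents.** The correlation $r(p,p')$ between $\sum_j|G_j|^p$ and $\sum_j|G_j|^{p'}$ is nonnegative. By (B.5), it is at most $(1+O(2^{-\ell^{0.8}}))/H(p,p')$, where
$$
H(p,p')=\cosh^\kappa\Big(\frac12\log\frac{1+2p'}{1+2p}\Big)\cdot\frac{\sqrt{\nu(2p)\nu(2p')}}{\nu(p+p')}.
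$$
Both factors of $H$ are at least $1$. As $v^2\le C\sqrt\ell$, the hypothesis of Lemma A.7 holds once
$$
H(p_i,p_j)\ge1+2(i-j)^2/v^2\qquad(i\ne j). \tag{B.7}
$$

In case (i), use $\cosh^\kappa x\ge1+\kappa x^2/2$. It suffices that consecutive values of $\log(1+2p_i)$ differ by at least $4/(v\sqrt\kappa)$. This spacing is at least $c\ell^{-3/4}$. On the same scale, consecutive integers above $\ell^{0.8}$ are at most $\ell^{-0.8}$ apart. The interval $[\ell^{0.8},\ell^{0.9}]$ therefore contains at least
$$
cv\sqrt\kappa\,\log\ell\asymp v\sqrt{\ell\log\ell}
$$
suitable integers.

In case (ii), the series for the trigamma function gives
$$
(\log\nu)''(\tau)\ge\frac1{2(\tau+1)}\ge\frac1\ell\qquad(0\le\tau\le\ell/50).
$$
Hence $H(p,p')\ge\exp\{(p-p')^2/(2\ell)\}$. Integers in $[\ell/200,\ell/100]$ with spacing $\lceil2\sqrt\ell/v\rceil$ satisfy (B.7), and there are at least $cv\sqrt\ell$ of them.

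In either case, let $\mathcal P$ consist of the first $J$ of these integers. Lemma A.7 and (B.6) give
$$
\mathbb P(P_{\mathcal P}\le\epsilon)\ge\frac{J\epsilon}{C+J\epsilon}-q^{-1/15}.
$$
Since $e^{-\sqrt\ell}\le J\epsilon\le\ell$, the last term is absorbed by doubling $C$. ∎

### B.3. Proof of Corollary 3.3

Let $0<\delta\le1/2$ and $\epsilon=\delta/(\sqrt\ell\log\ell)$. With $\beta=\log(e/\delta)$, we have $L\le C\beta\ell$, and both $\log L$ and $\log(1/\epsilon)$ are at most $C\beta\log\ell$. Thus
$$
\epsilon\,\mathfrak m(s_0,\epsilon)\le C\delta\log^{3/2}(e/\delta). \tag{B.8}
$$
Theorem 3.1 and Bonferroni's inequality now give the lower bound on $t_\alpha$. The inequality $t_\alpha\le t_\alpha^{\rm cor}$ holds by definition.

For the upper bound on $t_\alpha$, choose $C_\alpha$ with $C_\alpha/(C_0+C_\alpha)>\alpha$. Put
$$
J'=\min\{J,\lfloor(c_0/2)\sqrt\ell\log\ell\rfloor\},\qquad\epsilon=C_\alpha/J'.
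$$
If $s_0$ or $J'$ is bounded in terms of $\alpha$, the trivial bound $t_\alpha\le\alpha$ suffices. Otherwise $e^{-\sqrt\ell}\le\epsilon\le1/4$, and either $J'\le c_0\sqrt\ell$ or $\log(1/\epsilon)\ge\frac14\log\ell$. In both cases Theorem 3.2(i) applies to $J'$ and gives $t_\alpha\le\epsilon$.

For $t_\alpha^{\rm cor}$, replace $\sqrt\ell\log\ell$ by $\sqrt{\ell\log\ell}$ and use Theorem 3.2(ii). ∎

### B.4. Proof of Theorem 3.4

We argue conditionally on the data. The variable $(B+1)W_{\rm ad}$ is at most a binomial count with mean $B\pi\le B\epsilon/8$. Chernoff's bound gives
$$
\mathbb P^*(W_{\rm ad}>\epsilon/4)\le e^{-B\epsilon/24}\le1/B .
$$

Fix $b$ and condition on $W^b$. Suppose that all its $P$-values under the bootstrap law exceed $\epsilon$. Each count in the definition of $W^b_{\rm ad'}$ is then binomial with mean at least $B\epsilon/2$. So $W^b_{\rm ad'}\le\epsilon/4$ has conditional probability at most $Je^{-B\epsilon/16}\le1/B$.

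By Theorem 3.1 and Bonferroni's inequality, the supposition fails with probability at most $C\epsilon\min\{J,\mathfrak m(s_0,\epsilon)\}$. Therefore
$$
\mathbb E^*\hat P_{\rm ad}\le3/B+C\epsilon\min\{J,\mathfrak m(s_0,\epsilon)\},
$$
and $3/B\le\epsilon$. This proves the first claim.

Under the conditions of the second claim, $\epsilon\sqrt\ell\log\ell\to0$ in probability. The claim then follows from (B.8) and Markov's inequality. ∎

### B.5. Proof of Theorem 3.5

Given the data, the replicates are independent $N(0,\hat R)$, where $\hat R$ is the sample correlation matrix. The law of $\hat R$ does not depend on $\mu$, and $\mathbb E\|\hat R-I_q\|_F^2=q(q-1)/(n-1)$.

When $\|\hat R-I_q\|_F\le1/2$, the Kullback–Leibler divergence of $N(0,\hat R)^{\otimes B}$ from $N(0,I_q)^{\otimes B}$ is at most $B\|\hat R-I_q\|_F^2$. This tends to zero in probability, because $B\le\log q$ eventually and $n\ge q^3$. By Pinsker's inequality, it suffices to analyze the replicates as independent $N(0,I_q)$ vectors.

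Put $\epsilon=(BJ)^{-1/2}$. Then $J\epsilon\to\infty$, $B\epsilon\to0$ and $1/J\le\epsilon\le J^{-1/2}$. Either $J\le c_0\sqrt\ell$, or $\log(1/\epsilon)\ge c\log\ell$. In both cases Theorem 3.2(ii) applies for large $q$, and it provides a set $\mathcal P$ with $\mathbb P(P_{\mathcal P}\le\epsilon)\to1$.

Suppose that $W^b$ has a $P$-value at most $\epsilon$ for some $p\in\mathcal P$. With conditional probability at least $1-B\epsilon$, no other replicate exceeds it in that norm. Hence $\mathbb P(W^b_{\rm ad'}=0)\to1$.

Whatever the value of $W_{\rm ad}$, we have
$$
\hat P_{\rm ad}\ge\frac{1+\#\{b:W^b_{\rm ad'}=0\}}{B+1}.
$$
The right side is at most one, its mean tends to one, and its law does not depend on $\mu$. ∎

## Appendix C. Proof of useful lemmas

### C.1. Proof of Lemma A.2

Let $H(x)=\Phi^{-1}(\mathbb P(f\le x))$ and $v=\bar\Phi^{-1}(\eta)$, so that $1\le v\le u$. We have $H<0$ to the left of $m_f$, $H(m_f)\ge0$ and $H(m_f+w)\ge v$.

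By concavity, $H(x)\le-rv$ for $x<m_f-rw$. Since $\bar\Phi(rv)\le\bar\Phi(v)e^{-(r^2-1)v^2/2}$, part (a) follows.

Concavity also gives
$$
H(m_f+w-w/u^2)\ge(1-u^{-2})v\ge v-1/v .
$$
The normal hazard rate is at most $v+1/v$ on $(-\infty,v]$. Hence $\bar\Phi(v-1/v)\le e^2\eta$, which proves (b).

For (A.1), take $w=b-m_f\ge0$. Part (a) with $r=1$ gives $S_{2\eta}(f)\le w$, and (b) then applies. ∎

### C.2. Proof of Lemma A.3

Let $w=S_\eta(f)$, and choose $a$ with $\mathbb P(|f-a|>w)\le\eta$. For $g\preceq f$, put $U=(f+g)/2$ and $V=(f-g)/2$, with medians $m_U$ and $m_V$. The sublevel sets of $U$ and $V$ are symmetric and convex.

By Lemma A.1(a),
$$
\mathbb P(f\le m_U+m_V)\ge\mathbb P(U\le m_U,\ V\le m_V)\ge1/4>\eta .
$$
Hence $m_U+m_V\ge a-w$.

Passing to complements in Lemma A.1(a) gives $\mathbb P(U>x,V>y)\ge\mathbb P(U>x)\mathbb P(V>y)$. Letting $y\uparrow m_V$, we get
$$
\tfrac12\mathbb P(U>m_U+2w)\le\mathbb P(U>m_U+2w,\ V\ge m_V)\le\mathbb P(f>a+w)\le\eta .
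$$
The same bound holds for $V$. By Lemma A.2(a), outside an event of probability at most $4\eta e^{-(r^2-1)/2}$,
$$
U\ge m_U-2rw\quad\text{and}\quad V\ge m_V-2rw .
$$
If also $f\le a+w$, then $U=f-V\le m_U+2w+2rw$, and likewise for $V$. Therefore $|g-(m_U-m_V)|\le6rw$.

Taking $r=1$ proves (a). For (b), take $r=n$ for $g_n$. The event $\{f>a+w\}$ is common to all $n$, and $\sum_{n\ge1}e^{-(n^2-1)/2}<5/4$. ∎

### C.3. Proof of Lemma A.4

Set $\zeta(\theta)=\xi(\theta)+w\theta^2/2$ and $\beta(\theta)=b(\theta)-\delta+w\theta^2/2$. On $E$, the function $\zeta$ is convex and $2w$-Lipschitz. Thus $\mathbb P(E,\ \zeta(0)>\beta(\theta)+2w)\le\eta<\mathbb P(E)$ for every $\theta$, which shows that $\beta$ is bounded below.

Define
$$
\bar\beta(\theta)=\inf\big\{a\beta(\theta_1)+(1-a)\beta(\theta_2)+2w|\theta-a\theta_1-(1-a)\theta_2|\big\},
$$
where the infimum is over $a\in[0,1]$ and $\theta_1,\theta_2\in[-1,1]$. This is the infimal convolution of the convex minorant of $\beta$ with $2w|\cdot|$. So $\bar\beta$ is convex, $2w$-Lipschitz, and at most $\beta$.

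On $E$, the value $\zeta(\theta)$ can exceed the expression in braces only if $\zeta(\theta_i)>\beta(\theta_i)$ for some $i$. Taking a minimizing sequence gives
$$
\mathbb P\big(E,\ \zeta(\theta)>\bar\beta(\theta)\big)\le2\eta .
$$

Let $N=\lceil2\sqrt{w/\delta}\rceil$. Cut $[-1,1]$ into at most $2N$ intervals of length at most $2/N$, inside each of which the slope of $\bar\beta$ increases by at most $4w/N$. On each interval, the chord of $\bar\beta$ exceeds $\bar\beta$ by at most $2w/N^2\le\delta/2$.

Suppose that $E$ holds and that $\zeta\le\bar\beta$ at all the endpoints. By convexity, $\zeta\le\beta+\delta/2$ everywhere, and so $\xi<b$ everywhere. A union bound over the endpoints finishes the proof. ∎

### C.4. Proof of Lemma A.5

Regard $\Lambda''$ as a measure. Consider the $D$ blocks $[a,2a]$ with $a=2^i\lambda_0<\lambda_1$, and put $s_a=\Lambda''((a/2,5a/2))$.

Call a dyadic subinterval $[\lambda^*-h,\lambda^*+h]$ of a block *bad* if $h\,\Lambda''((\lambda^*-2h,\lambda^*+2h))>1$. If it is not bad, then on the doubled interval $\Lambda$ is within $1$ of its chord.

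For a given $h$, each point lies in at most two open doubled intervals. So the block has at most $\min\{a/(2h),2hs_a\}$ bad intervals of half-length $h$. Summing over dyadic $h$ gives at most $C\sqrt{as_a}$ bad intervals. Bisecting until no bad interval remains thus partitions the block into at most $1+C\sqrt{as_a}$ intervals.

By convexity, $|\lambda\Lambda'(\lambda)|\le2A$ on $[\lambda_0/2,5\lambda_1/2]$. Integration by parts gives
$$
\sum_aas_a\le C\int_{(\lambda_0/2,\,5\lambda_1/2)}\lambda\,\Lambda''(d\lambda)\le CA .
$$
The lemma follows from the Cauchy–Schwarz inequality. ∎

### C.5. Proof of Lemma A.6

Put $t=1-2\rho$ and $a=\sqrt{1-t^2}$, so that $a^2\le4\rho$. By Lemma A.2(a) and continuity, $\mathbb P(G_{[1]}\le t)\le\eta$. Call a coordinate *large* if its standard deviation $\sigma_j$ is at least $a$, and *small* otherwise.

Let $G'$ be an independent copy of $G$. Then $tG+aG'$ has the law of $G$. Suppose that $|G_j|>t$ for a large $j$. With conditional probability at least $\bar\Phi(1)>1/7$, we have $\operatorname{sign}(G_j)G'_j\ge a$, and then $|tG_j+aG_j'|>t^2+a^2=1$. So some large coordinate exceeds $t$ in absolute value with probability at most $7\eta$. Consequently, with probability at least $1-8\eta$, some small coordinate does.

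Put $d=16\rho L\le1/4$, $x_1=1-d$ and $x_0=1-2d$. Define the symmetric convex set
$$
K=\Big\{x:\sum_j(|x_j|-x_0)_+\le2kd\Big\}.
$$
It contains every $x$ with $x_{[1]}\le1$ and $x_{[k]}\le x_0$. A point of $K$ has at most $2k$ entries above $x_1$ in absolute value.

Fix a small $j$ with $\sigma_j>0$. Apply Lemma A.1(c) to the residual of $G$ given $G_j$. It shows that $\mathbb P(G\in K\mid G_j=x)$ is nonincreasing in $|x|$. Since $t>x_1$,
$$
\mathbb P(G\in K,\ |G_j|>t)\le\frac{\bar\Phi(t/\sigma_j)}{\bar\Phi(x_1/\sigma_j)}\,\mathbb P(G\in K,\ |G_j|>x_1).
$$
We have $t^2-x_1^2\ge d/2$ and $\sigma_j^2\le4\rho$. The ratio is therefore at most
$$
\exp\{-(t^2-x_1^2)/(2\sigma_j^2)\}\le e^{-L}\le\eta/k .
$$
Summing over small $j$, the probability that $G\in K$ and some small coordinate exceeds $t$ in absolute value is at most $2\eta$. Altogether,
$$
\mathbb P(G_{[k]}\le x_0)\le\eta+8\eta+2\eta . \qquad ∎
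$$

### C.6. Proof of Lemma A.7

Let $N=\#\{i:\zeta_i>v\}$, so that $\mathbb EN=J\eta$. Fix $i\ne j$, and write $d=|i-j|$ and $r=r_{ij}$.

If $d\le v$, then
$$
\mathbb P(\zeta_i>v,\zeta_j>v)\le2\,\mathbb P(\zeta_j\ge\zeta_i>v)\le2\eta\,\bar\Phi\Big(v\sqrt{\tfrac{1-r}{1+r}}\Big)\le2\eta\,\bar\Phi(d/\sqrt3).
$$

If $d>v$, then $r\le1/2$. By Plackett's identity [11], the covariance of the two indicators equals
$$
\int_0^r\frac{e^{-v^2/(1+s)}}{2\pi\sqrt{1-s^2}}\,ds\le\frac{v^2}{d^2}\,e^{-2v^2/3}.
$$
The sum of these bounds over $d>v$ is at most $2ve^{-2v^2/3}\le C\eta$.

Hence $\operatorname{Var}N\le CJ\eta$. The lemma follows from $\mathbb P(N>0)\ge(\mathbb EN)^2/\mathbb EN^2$. ∎
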